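# A Margin Threshold for Multi-User Beam and Rate Adaptation via Combinatorial Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $B$ base stations with limited RF chains that learn from ACK/NACK feedback to serve $M$ users at a network-average throughput target lying $\Delta$ below the optimum. The known regret bounds for combinatorial Thompson sampling (CTS) with Beta posteriors, and for the satisficing policy SAT-CTS built on it, are exponential in $M$. In simulations, however, adding users helps. We ask how many users make these unmodified algorithms fast, and show that the answer is set by the total margin $MΔ$. With $n$ base arms and any $k\le B$, a total margin of order $B^{1+1/k}\log^2 n$ ends learning within $n^{O(k)}$ slots. There are networks with total margin $B/10$, in which each user reaches two base stations, where learning takes $e^{\Omega(B)}$ slots. Moreover, once $M\Delta^2$ exceeds $B$ by logarithmic factors, the sampling phases of SAT-CTS incur satisficing regret $\tilde O(L/\Delta)$, where $L$ is the number of options per user. This bound does not depend on $M$ or on any optimality gap.

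## I. Introduction

A mmWave network without channel state information must learn which base station (BS), beam and rate to give each user equipment (UE). Özyıldırım, Yaycı, Akturk and Tekin [1] model this task as a combinatorial semi-bandit in which each BS serves at most one UE per RF chain. Their policy, SAT-CTS, plays an assignment that appears to meet a throughput target when there is one. Otherwise it runs combinatorial Thompson sampling (CTS) for a committed phase. They prove that its expected satisficing regret is bounded uniformly in the horizon.

Their bound and their experiments behave very differently. The cost of the CTS phases is bounded by a constant that is exponential in the number of UEs. Yet with three BSs, the measured regret falls from 1020 at 15 UEs to 278 at 192 UEs [1, Table V]. The exponential term has a real cause. When RF chains are scarce, moving one UE may displace a long cycle of others, and CTS tries the move only if the samples along the whole cycle are favorable.

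This raises the question that we study: *how many UEs per BS does it take for Thompson sampling to reach a network-average target quickly?* Our answer has three parts.

- If the total margin $M\Delta$ is slightly larger than $B$, then CTS and both variants of SAT-CTS learn in polynomially many slots (Theorem 1).
- If $M\Delta\le B/10$, all three can need exponentially many slots, at any number of UEs per BS (Theorem 2).
- If $M\Delta^2$ is slightly larger than $B$, the CTS phases cost about as much as the satisficing problem of a single UE (Theorem 3).

In other words, in the worst case the throughput that CTS is slow to find amounts to roughly one link per BS, however many UEs there are.

Section II reviews earlier work, and Section III gives the model. Section IV states the results. Section V proves Theorem 1, and Section VI concludes. The remaining proofs are in the appendices.

## II. Related Work

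Wang and Chen [2] and Perrault et al. [3] prove logarithmic regret for CTS, with an additive term exponential in the size of a super arm. The analysis in [1] inherits this term. It disappears for matroids [2], but assignments under binding RF-chain constraints do not in general form a matroid.

Zhang and Combes [4] show that exponential regret does occur, because a sum of many samples from unplayed arms concentrates far below its maximum. Our lower bound uses their mechanism. What we add is that the mechanism survives arbitrarily many UEs per BS, and the gates of SAT-CTS, up to the margin at which our upper bound takes over.

Beyond matroids, the polynomial frequentist bounds that we know of change the algorithm. They use inflated Gaussian samples [5], [6] or upper confidence bounds [7]. Bayesian bounds [8] average over the prior and do not cover a given network. Feng et al. [9] turn any learner with sublinear regret into one with bounded satisficing regret, but the result inherits that learner's constants. They also prove an $\Omega(L/\Delta)$ lower bound for one $L$-armed bandit. Table I summarizes the comparison.

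**Table I. Frequentist guarantees for Thompson sampling.**

| Work | Unmodified Beta posteriors | Covers RF-chain constraints | Dependence on $M$ |
|---|---|---|---|
| General bounds [1]–[3] | ✓ | ✓ | exponential |
| Matroids [2] | ✓ | ✗ | polynomial |
| Inflated samples [5], [6] | ✗ | ✓ | polynomial |
| Theorem 1, under its margin condition | ✓ | ✓ | polynomial |
| Theorem 3, under its margin condition | ✓ | ✓ | none |

We borrow several tools. Supporting prices for assignments are classical [10], and uniform concentration over prices appears in [11], [12]. The prior-posterior ratio martingale is from [13], and the counting argument in Lemma 7 is that of Alon et al. [14]. Appendix C uses the inverse-probability weighting of Agrawal and Goyal [15]. The main new step is to show that the assignments at which CTS can stall belong to a small family that is fixed before any feedback is drawn.

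## III. Problem Formulation

UE $m\in[M]$ has a known set $\mathcal A_m$ of base arms, each consisting of a BS, a beam and a rate. The sets are disjoint. Arm $i$ uses BS $b(i)$, has a known rate $r_i\in(0,1]$, and succeeds with unknown probability $\psi_i$. Its mean throughput is $\mu_i=r_i\psi_i$, measured in units of the largest rate.

Let $\mathcal A=\bigcup_m\mathcal A_m$, $n=|\mathcal A|\ge2$ and $L=\max_m|\mathcal A_m|$. We discard BSs that no arm uses, so $M,B,L\le n$. The model of [1] is the case of *full coverage*, in which every UE may use every BS, beam and rate.

An assignment $s$ selects one arm $s(m)\in\mathcal A_m$ per UE, with at most $N_{\mathrm{RF},b}$ selected arms at BS $b$. The set $\mathcal S$ of assignments is assumed nonempty. Define
$$g(s)=\frac1M\sum_{m}\mu_{s(m)},$$
fix a maximizer $s^\star$, and let $g^\star=g(s^\star)$. The maximizer need not be unique.

In slot $t$ the learner plays $S_t\in\mathcal S$ and observes the ACK/NACK bit of each selected arm. For a target $\tau_r>0$, the satisficing and standard regrets are
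$$R^S(T)=\sum_{t\le T}[\tau_r-g(S_t)]_+,\qquad R^{\mathrm{std}}(T)=\sum_{t\le T}\bigl(g^\star-g(S_t)\bigr).$$

## IV. Thompson Sampling in Crowded Networks

### A. Algorithm Description

In a *CTS slot*, the learner draws independent samples $\theta_i$ from the Beta posteriors obtained from uniform priors. It sets $w_i=r_i\theta_i$ and plays the assignment that maximizes $\sum_m w_{s(m)}$. Plain CTS does this in every slot.

SAT-CTS [1] also maintains an estimate $\hat g(s)$, computed from the empirical success rates over all past slots. An unplayed arm has empirical rate zero. If some assignment has $\hat g(s)\ge\tau_r$, the LCB gate or the MEAN gate plays such an assignment, and we call the slot a *gate slot*. Our proofs do not depend on which such assignment is chosen.

If there is no such assignment, a committed phase begins. The $q$th phase consists of $2^q$ CTS slots. The *reset* variant builds its posteriors from the current phase alone. The *retain* variant uses all past observations.

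### B. Main Regret Bounds and Their Discussion

#### 1) Notation

For an infinite run of SAT-CTS, $N_{\mathrm{CTS}}$ is the number of CTS slots and $R_{\mathrm{CTS}}$ is the expected satisficing regret incurred in them. The satisficing gap is $\Delta_{\mathrm{bad}}=\min\{\tau_r-g(s):g(s)<\tau_r\}$. All constants denoted by $C$, or hidden in $O(\cdot)$, are absolute.

#### 2) Assumptions

Both assumptions are also made in [1], and they hold throughout.

**Assumption 1 (Independent outcomes).** Each arm $i$ has an i.i.d. Bernoulli$(\psi_i)$ outcome sequence, whose $j$th entry is revealed by its $j$th play. The sequences of different arms are independent.

**Assumption 2 (Realizability).** The margin $\Delta:=g^\star-\tau_r$ is positive.

Lemma 4 below shows that, for both variants,
$$\mathbb E[R^S(T)]\le R_{\mathrm{CTS}}+2L/\Delta_{\mathrm{bad}}. \tag{1}$$
The term $R_{\mathrm{CTS}}$ is the one whose bound in [1] is exponential in $M$.

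#### 3) Polynomial learning time above the threshold

**Theorem 1.** *There is a constant $C$ with the following property. Let $k\in[B]$ and $\delta\in(0,1/2]$, and suppose that*
$$M\Delta\ \ge\ C\bigl(B^{1+1/k}\log^2 n+\log(1/\delta)\bigr).$$

*(a) SAT-CTS (reset) satisfies $R_{\mathrm{CTS}}\le\mathbb E[N_{\mathrm{CTS}}]\le n^{Ck}$.*

*(b) SAT-CTS (retain) satisfies $N_{\mathrm{CTS}}\le(n/\delta)^{Ck}$ with probability at least $1-\delta$.*

*(c) For each $T$, with probability at least $1-\delta$, plain CTS misses the target in at most $(n/\delta+\log T)^{Ck}$ of the first $T$ slots.*

The UEs may all be different, and the RF-chain counts are arbitrary. For fixed $k$ the bounds are polynomial. For $B\ge2$ and $k=\lceil\log_2B\rceil$, a total margin of order $B\log^2n$ gives the bound $n^{O(\log B)}$. Part (b) gives a finite-time guarantee for the retain variant, for which none is proved in [1].

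#### 4) Exponential learning time below the threshold

**Theorem 2.** *Let $B\ge2$ and $d\ge1$ be integers, let $M=dB$, and let $0<M\Delta\le B/10$. There is a single-rate network with $B$ BSs, $M$ UEs, $d$ RF chains per BS, $L=400d+1$ and margin $\Delta$ on which CTS and both variants of SAT-CTS satisfy, for every $T$,*
$$\mathbb P\bigl(R^S(T)=\Delta T\bigr)\ge1-T(4/5)^B.$$

The proof is in Appendix B. For networks of size polynomial in $B$, Theorems 1 and 2 place the worst-case transition from exponential to polynomial learning time at
$$M\Delta=B^{1+o(1)}.$$
The threshold belongs to Thompson sampling, since confidence-bound policies have polynomial regret at every margin [7].

#### 5) A bound that does not depend on the number of UEs

**Theorem 3.** *There is a constant $C$ such that the following hold.*

*(a) On every network and for every $T$, plain CTS satisfies*
$$\mathbb E[R^{\mathrm{std}}(T)]\le C\log(3BLT)\Bigl(\sqrt{LT}+T\sqrt{B/M}\Bigr).$$

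*(b) If $M\Delta^2\ge CB\log^2(3BL/\Delta)$, then SAT-CTS (reset) satisfies*
$$R_{\mathrm{CTS}}\le \frac{CL}{\Delta}\log^2\frac{3BL}{\Delta}.$$

The proof is in Appendix C. Up to logarithms, part (b) equals the single-UE lower bound of [9], although the UEs compete for RF chains.

## V. Satisficing Regret Analysis Above the Threshold

Proofs not given in this section are in Appendix A.

### A. Technical Lemmas

Let $\hat\psi_{i,j}$ and $f_{i,j}$ be the empirical mean and the posterior density of arm $i$ after $j$ outcomes. The first lemma is standard.

**Lemma 1.** *For $j\ge1$ and $y>0$, we have $\mathbb P(|\hat\psi_{i,j}-\psi_i|\ge y)\le2e^{-2jy^2}$. Given the outcomes, a sample $\theta\sim f_{i,j}$ satisfies $\mathbb P(|\theta-\hat\psi_{i,j}|\ge y)\le2e^{-2jy^2}$.*

The next lemma bounds the chance of an optimistic sample at all counts simultaneously.

**Lemma 2.** *Let $\xi_i=\inf_{j\ge0}f_{i,j}(\psi_i)$ and $0<x\le1/2$. Then $\mathbb P(\xi_i<x)\le x$. If $f_{i,j}(\psi_i)\ge x$, then $\theta\sim f_{i,j}$ satisfies $\mathbb P(\theta\ge\psi_i-y)\ge xy$ for all $y\in(0,1]$.*

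Since $r_i\le1$, the event $\theta_i\ge\psi_i-y$ implies $w_i\ge\mu_i-y$.

The UEs interact only through one price per BS. For $\varepsilon\in(0,1]$, let $\Lambda=(\varepsilon\mathbb Z\cap[0,B-1])^B$, so that $|\Lambda|\le(B/\varepsilon)^B$. For $\lambda\in\Lambda$, write $v_i=v_i(\lambda)=\mu_i-\lambda_{b(i)}$.

**Lemma 3.** *Let $w\in[0,1]^{\mathcal A}$, and let $s$ maximize $\sum_m w_{s(m)}$ over $\mathcal S$. Then some $\lambda\in\Lambda$ satisfies*
$$w_i-\lambda_{b(i)}\le w_{s(m)}-\lambda_{b(s(m))}+\varepsilon\quad\text{for all }m\text{ and }i\in\mathcal A_m, \tag{2}$$
$$M\bigl(g^\star-g(s)\bigr)\le\sum_m\bigl(v_{s^\star(m)}-v_{s(m)}\bigr). \tag{3}$$

### B. Regret Decomposition

We first bound the cost of the gate slots by refining the counting argument of [1].

**Lemma 4.** *For every $\gamma>0$,*
$$\mathbb E\sum_{\text{gate slots }t}[\tau_r-\gamma-g(S_t)]_+\le \frac{L}{2\gamma}.$$
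*In particular, (1) holds.*

*Proof.* In a gate slot, $\tau_r\le\hat g(S_t)$. The summand is therefore at most $\frac1M\sum_{i\in S_t}[\hat\psi_i-\psi_i-\gamma]_+$. An arm is played at most once at each count, and count zero contributes nothing. By Hoeffding's inequality,
$$\sum_{j\ge1}\mathbb E[\hat\psi_{i,j}-\psi_i-\gamma]_+\le\int_\gamma^\infty\sum_{j\ge1}e^{-2jy^2}\,dy\le\frac1{2\gamma}.$$
Sum over the $n\le ML$ arms. For (1), take $\gamma=\Delta_{\mathrm{bad}}/2$ and note that $[\tau_r-g(s)]_+\le2[\tau_r-\gamma-g(s)]_+$ for every $s$. ∎

We next identify what ends the CTS phases. A *certificate of size $J$* is a list of $J$ assignments, with repeats allowed, that has two properties:

- The average of $g$ over the list is at least $\tau_r+\Delta/2$.
- No arm occurs in the list more often than it has been played.

**Lemma 5.** *The probability that a phase ever begins while a certificate of size at least $J$ exists is at most $2^n\exp(-MJ\Delta^2/4)$.*

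For the reset variant, it suffices to produce certificates with constant probability.

**Lemma 6.** *Suppose that, with probability at least $63/64$, a fresh CTS run of $T_0\ge2$ slots produces a certificate of size at least $20L/\Delta^2$. Let $q_0=\lceil\log_2T_0\rceil$. Then SAT-CTS (reset) begins phase $q_0+j$ with probability at most $2\cdot4^{-j}$ for every $j\ge1$, and $\mathbb E[N_{\mathrm{CTS}}]\le8T_0$.*

### C. CTS-Phase Analysis

Suppose that many UEs have an arm that would be much better than their current one at the current prices. By Lemma 2, some of them should sample that arm optimistically, which would contradict (2).

The difficulty is that the algorithm selects which UEs stay on poor arms. They could be exactly those whose good arms had unlucky early outcomes. The following deterministic lemma limits how selective the algorithm can be.

**Lemma 7.** *Let $\beta,\varepsilon>0$ and $u\in\mathbb R^{\mathcal A}$. Let $\mathcal F$ be the set of $s\in\mathcal S$ such that every $s'\in\mathcal S$ differing from $s$ in at most $2k$ UEs satisfies*
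$$M\bigl(g(s')-g(s)\bigr)+2\beta\,\mathbf 1\{u_{s'(m)}>u_{s(m)}+4\varepsilon\text{ for some }m\}<\beta. \tag{4}$$
*Then there is a set $\mathcal N\subseteq\mathcal F$ of size at most $\exp(O(B^{1+1/k}\log^2n))$ such that each $s\in\mathcal F$ has some $c\in\mathcal N$ with $\max_m|u_{s(m)}-u_{c(m)}|\le4\varepsilon$.*

*Proof.* A *pair* consists of two arms $i,i'$ of one UE with $|u_i-u_{i'}|>4\varepsilon$. A pair *separates* two assignments if one contains $i$ and the other contains $i'$. Let $\mathcal N$ be a maximal subset of $\mathcal F$ in which any two members are separated by some pair. Maximality gives the approximation property, so it remains to bound $|\mathcal N|$.

Let $P$ be a set of pairs belonging to distinct UEs. A family of assignments *shatters* $P$ if every choice of one arm from each pair is contained in a member of the family.

*Step 1: if $\mathcal F$ shatters $P$, then $|P|\le D:=2B^{1+1/k}$.* View each pair $\{i,i'\}$ as an edge between $b(i)$ and $b(i')$. A multigraph on $B$ vertices with more than $D$ edges has a cycle of length at most $2k$, where loops and parallel edges count as cycles. To see this, repeatedly delete vertices of degree at most $B^{1/k}+1$. A nonempty graph remains. If it had no such cycle, a ball of radius $k$ in it would contain more than $B$ vertices.

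Suppose that $|P|>D$, and orient such a cycle. By shattering, some $s\in\mathcal F$ contains all of its tail arms, and some $\bar s\in\mathcal F$ contains all of its head arms. Replace the tails by the heads in $s$, and the heads by the tails in $\bar s$.

Both exchanges preserve the load of every BS, and their effects on $Mg$ are opposite. At least one of them makes the indicator in (4) equal to one. Adding the two instances of (4) gives $2\beta<2\beta$, a contradiction.

*Step 2: counting, as in [14].* We show by induction on $j$ that every $\mathcal N'\subseteq\mathcal N$ with $|\mathcal N'|\ge n^{3j}$ shatters at least $2^j$ sets. For $j=0$, it shatters the empty set.

For $j\ge1$, form at least $|\mathcal N'|/3$ disjoint couples of members. There are at most $n^2/2$ pairs, so one pair $\{i,i'\}$ separates at least $|\mathcal N'|/n^3$ couples. By induction, the members containing $i$ shatter at least $2^{j-1}$ sets, and so do the members containing $i'$. None of these sets involves the UE that owns $i$.

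A set shattered by either subfamily is shattered by $\mathcal N'$. A set shattered by both is also shattered by $\mathcal N'$ after $\{i,i'\}$ is added to it. This gives at least $2^j$ sets.

By Step 1, at most $n^{2D}$ sets are shattered. Hence $|\mathcal N|<n^{3(2D\log_2n+1)}$. ∎

For the rest of this subsection, consider any run whose CTS slots use all past observations. This covers plain CTS, the retain variant, and a single phase of the reset variant. Fix an integer $z\ge100n/\delta$ and set
$$\varepsilon=1/n,\qquad\beta=z^{-9},\qquad\zeta=z^{-10},\qquad\mathcal H=\{4\varepsilon2^j:j\ge0\}\cap(0,1].$$
We call arm $i$

- *young* while its count is below $z^3$, and *mature* once its count is at least $z^{21}$;
- *saturated* if $r_i-\mu_i\le z^{-5}$;
- *lucky* if $f_{i,j}(\psi_i)\ge1/2$ for all $j<z^3$.

For $\lambda\in\Lambda$ and $i\in\mathcal A_m$, let $u_i$ be the largest of $v_i$ and the values $v_{i'}$ of the saturated arms $i'\in\mathcal A_m$. Let $\mathcal F_\lambda$ and $\mathcal N_\lambda$ be the sets given by Lemma 7 for this $u$. These sets are not random. Since $|\Lambda|\le n^{2B}$, we may choose
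$$\Gamma=O\bigl(B^{1+1/k}\log^2n+\log(1/\delta)\bigr)\quad\text{such that}\quad e^{-\Gamma}|\mathcal H|\sum_\lambda|\mathcal N_\lambda|\le\delta/10.$$

The good event $\mathcal G$ consists of four conditions on the outcome sequences.

**(E1)** For all $i$, $|\hat\psi_{i,j}-\psi_i|$ is at most $\varepsilon/2$ for $j\ge z^3$, and at most $\zeta/2$ for $j\ge z^{21}$.

**(E2)** For all $i$, $\xi_i\ge1/z$.

**(E3)** Every saturated arm with $r_i\ge\varepsilon$ is lucky.

**(E4)** For all $\lambda\in\Lambda$, $c\in\mathcal N_\lambda$ and $\eta\in\mathcal H$, the set $U=\{m:v_{s^\star(m)}>u_{c(m)}+3\eta\}$ satisfies
$$|U|\le4\,\bigl|\{m\in U:s^\star(m)\text{ is lucky}\}\bigr|+8\Gamma.$$

**Lemma 8.** $\mathbb P(\mathcal G^c)\le\delta/5$.

Call a CTS slot *quiet* if, given the past, the probability of playing an immature arm in it is below $\frac12z^{-22k}$. The key result shows that a slot can be quiet only when a nearly optimal assignment has already been learned.

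**Proposition 1.** *On $\mathcal G$, at every quiet slot there is an assignment $s$ of mature arms with $M(g^\star-g(s))\le\ell$, where*
$$\ell=O\bigl(B^{1+1/k}\log^2n+\log(1/\delta)\bigr).$$

*Proof.* Fix outcome sequences in $\mathcal G$ and the counts at a quiet slot. All probabilities in this proof refer only to posterior samples.

*Step 1: choosing a typical sample.* For $\lambda\in\Lambda$ and $\eta\in\mathcal H$, let $Q(\lambda,\eta)$ be the set of UEs $m$ that have a lucky young arm $i$ with $v_i>v_{i'}+\eta$ for all mature $i'\in\mathcal A_m$. Fix one such arm for each of these UEs. Put $Q_\eta=(4/\eta)\log(4n|\Lambda|)$, and consider three events.

1. We have $|\theta_i-\psi_i|\le\varepsilon$ for all arms that are not young, and $|\theta_i-\psi_i|\le\zeta$ for all mature arms.
2. For every $(\lambda,\eta)$ with $|Q(\lambda,\eta)|\ge Q_\eta$, one of the fixed arms has $w_i\ge\mu_i-\eta/2$.
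3. The maximizing assignment contains only mature arms.

The first event fails with probability at most $4ne^{-z/2}\le1/4$, by (E1) and Lemma 1. In the second, the fixed arms succeed independently, each with probability at least $\eta/4$ by Lemma 2. A union bound shows that it fails with probability at most $1/4$. The third fails with probability below $1/4$, because the slot is quiet.

Fix a sample $w$ for which all three events hold. Let $s$ be its maximizing assignment, and let $\lambda$ be given by Lemma 3. By (2),
$$w_i-\lambda_{b(i)}\le v_{s(m)}+2\varepsilon\qquad\text{for all }i\in\mathcal A_m. \tag{5}$$
This has three consequences.

**(i)** If $i\in\mathcal A_m$ and $v_i>v_{s(m)}+3\varepsilon$, then $\mu_i-w_i>\varepsilon$. Hence $i$ is young and $r_i>\varepsilon$.

**(ii)** For all $\eta\in\mathcal H$, we have $|Q(\lambda,\eta)|<Q_\eta$. Otherwise some fixed arm would satisfy $w_i-\lambda_{b(i)}>v_{s(m)}+\eta/2$, which contradicts (5).

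**(iii)** If $\eta\in\mathcal H$ and UE $m$ has a lucky arm with $v_i>v_{s(m)}+2\eta$, then $m\in Q(\lambda,\eta)$. Indeed, by (i) this arm is young, and every mature arm $i'$ of the UE has $v_{i'}\le v_{s(m)}+3\varepsilon$.

*Step 2: $s\in\mathcal F_\lambda$.* Suppose that $s'$ violates (4). Then $s'$ has at most $2k$ immature arms. Draw a new sample $w'$. By (E2) and Lemma 2, each arm satisfies $w'_i\ge\mu_i-\zeta$ with probability at least $z^{-11}$.

If the indicator in (4) equals one, we ask for more from one arm $i=s'(m)$ that witnesses it. Since $u_i>u_{s(m)}+4\varepsilon$, the definition of $u$ shows that $i$ is unsaturated and that $v_i=u_i>v_{s(m)}+4\varepsilon$. By (i), it is young.

Because $r_i(1-\psi_i)>z^{-5}$, the interval $[\psi_i+2\beta/r_i,\ \psi_i+3\beta/r_i]$ lies in $[0,1]$. On this interval, $(1-\theta)/(1-\psi_i)\ge1-3z^{-4}$. The posterior density there is thus at least
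$$\xi_i\,(1-3z^{-4})^{z^3}\ge\frac1{2z}.$$
So this arm satisfies $w'_i\ge\mu_i+2\beta$ with probability at least $\beta/(2z)\ge z^{-11}$.

Independently of the immature arms, all mature arms satisfy $|w'_i-\mu_i|\le\zeta$ with probability at least $3/4$. All these events therefore hold together with probability at least $\frac34z^{-22k}$. When they do, the failure of (4) gives
$$\sum_mw'_{s'(m)}\ge Mg(s)+\beta-M\zeta.$$
On the other hand, every assignment $s''$ of mature arms satisfies
$$\sum_mw'_{s''(m)}\le\sum_mw_{s''(m)}+2M\zeta\le\sum_mw_{s(m)}+2M\zeta\le Mg(s)+3M\zeta.$$
Since $\beta>4M\zeta$, the maximizer for $w'$ contains an immature arm. This contradicts quietness.

*Step 3: counting the poorly served UEs.* By Step 2, some $c\in\mathcal N_\lambda$ has $|u_{s(m)}-u_{c(m)}|\le4\varepsilon$ for all $m$. Let $\sigma_m=v_{s^\star(m)}-v_{s(m)}$. By (5), $\sigma_m\le2$. Fix $\eta\in\mathcal H$, let $U$ be as in (E4), and suppose that $\sigma_m>6\eta$. There are two cases.

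- If $u_{s(m)}>v_{s(m)}+2\eta$, then UE $m$ has a saturated arm with $v_i>v_{s(m)}+2\eta$. That arm is lucky by (i) and (E3), so $m\in Q(\lambda,\eta)$ by (iii).
- Otherwise $v_{s^\star(m)}>u_{s(m)}+4\eta\ge u_{c(m)}+3\eta$, so $m\in U$.

Every $m\in U$ has $v_{s^\star(m)}>u_{s(m)}+2\eta\ge v_{s(m)}+2\eta$. If $s^\star(m)$ is lucky, then $m\in Q(\lambda,\eta)$ by (iii). Hence (E4) and (ii) give
$$|\{m:\sigma_m>6\eta\}|\le5Q_\eta+8\Gamma.$$

Finally, $\sigma_m\le24\varepsilon+\sum_{\eta\in\mathcal H}12\eta\,\mathbf 1\{\sigma_m>6\eta\}$. Using (3), $|\mathcal H|\le\log_2n$ and $\sum_{\eta\in\mathcal H}\eta\le2$, we obtain
$$M\bigl(g^\star-g(s)\bigr)\le24+240\log_2n\,\log(4n|\Lambda|)+192\,\Gamma=:\ell.\qquad∎$$

**Corollary 1.** *With probability at least $1-\delta/2$, the event $\mathcal G$ holds, and the assignment of Proposition 1 exists as soon as $T_0=z^{22k+22}$ CTS slots have been played.*

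*Proof.* At most $nz^{21}$ slots contain an immature arm. The expected number of CTS slots that are not quiet is therefore at most $2nz^{22k+21}$. By Markov's inequality, this number reaches $T_0$ with probability at most $2n/z\le\delta/50$. Combine this with Lemma 8 and Proposition 1. ∎

### D. Proof of Theorem 1

Take $C$ large enough that $M\Delta\ge2\ell$, both for the given $\delta$ and for $\delta=1/64$. In particular $M\Delta\ge4$. The assignment $s$ in Corollary 1 then has $g(s)\ge\tau_r+\Delta/2$. Repeating it $z^{21}$ times gives a certificate, and $z^{21}\ge20n^3\ge20L/\Delta^2$.

*(a)* Apply Corollary 1 with $\delta=1/64$ and $z=6400n$, and then apply Lemma 6. Each slot costs at most one, so $R_{\mathrm{CTS}}\le\mathbb E[N_{\mathrm{CTS}}]\le8T_0=n^{O(k)}$.

*(b)* Take $z=\lceil100n/\delta\rceil$. By Lemma 5, a phase begins after the certificate exists with probability at most $2^n\exp(-z^{21}/(4n))\le\delta/2$. The phase that contains the $T_0$th CTS slot ends by the $2T_0$th. Hence $N_{\mathrm{CTS}}\le2T_0$ with probability at least $1-\delta$.

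*(c)* Take $z=\lceil100n/\delta+\log T\rceil$. By Lemma 1, the probability that some mature arm has $|\theta_i-\hat\psi_i|>\varepsilon/2$ in one of the first $T$ slots is at most $2nT\exp(-z^{19}/2)\le\delta/2$.

Suppose that this does not happen and that the event of Corollary 1 holds. If $T_0<t\le T$ and $S_t$ contains only mature arms, then (E1) gives $g(S_t)\ge g(s)-2\varepsilon\ge\tau_r$. At most $T_0+nz^{21}$ slots remain. ∎

### E. Discussion on the Theoretical Analysis

Theorems 1 and 3 hold for arbitrary sets $\mathcal A_m$, including the full-coverage model of [1]. The network in Theorem 2 restricts each UE to two BSs, with different numbers of candidate beams at the two. The threshold is therefore sharp over networks with arbitrary coverage. We do not know whether full coverage lowers it.

The bounds on $R_{\mathrm{CTS}}$ involve no gap other than the margin $\Delta$, but the gate term in (1) depends on $\Delta_{\mathrm{bad}}$. By Lemma 4, setting the gate threshold $\gamma$ above the service target replaces that term by $L/(2\gamma)$, at the price of reducing the margin by $\gamma$.

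We have not optimized constants or exponents. The theorems account for the absence of exponential growth in large networks, but they do not give useful numerical bounds at the sizes simulated in [1].

## VI. Conclusion and Future Research

The worst-case cost of reaching a network-average target by Thompson sampling depends on how the total margin compares with the number of BSs. It can be exponential at $M\Delta=B/10$, and it is polynomial once $M\Delta$ is of order $B^{1+1/k}\log^2n$ for fixed $k$. With $\tilde O(B/\Delta^2)$ UEs or more, the CTS phases of the reset variant cost $\tilde O(L/\Delta)$.

It remains open whether this last rate already holds with $\tilde O(B/\Delta)$ UEs. It would also be useful to strengthen Theorem 1(b) to a bound in expectation, and to allow outcomes that are correlated across UEs, as they are under common blockage.

## Appendix A. Omitted Proofs of Results in Section V

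**Proof of Lemma 1.** The first claim is Hoeffding's inequality. After $a$ successes in $j$ plays,
$$\mathbb P(\theta\ge x)=\mathbb P(\mathrm{Bin}(j+1,x)\le a)\le\mathbb P(\mathrm{Bin}(j,x)\le a).$$
Apply Hoeffding's inequality at $x=a/j+y$. The lower tail is symmetric. ∎

**Proof of Lemma 2.** After $a$ successes in $j$ plays,
$$\frac1{f_{i,j}(\psi_i)}=\int_0^1\frac{p^a(1-p)^{j-a}}{\psi_i^a(1-\psi_i)^{j-a}}\,dp.$$
This mixture of likelihood ratios is a nonnegative supermartingale that starts at one [13]. Ville's inequality gives the first claim.

The second claim is trivial if $y\ge\psi_i$. Otherwise we use the unimodality of $f=f_{i,j}$. If $f(\psi_i-y)\ge x$, then $f\ge x$ on $[\psi_i-y,\psi_i]$, and the claim follows. If not, then $f<x$ on $[0,\psi_i-y]$, so $\mathbb P(\theta\ge\psi_i-y)\ge1-x\ge xy$. ∎

**Proof of Lemma 3.** For each $m$ and $i\in\mathcal A_m$, draw an edge from $b(s(m))$ to $b(i)$ with gain $w_i-w_{s(m)}$. A simple directed cycle describes a feasible reassignment. So does a simple path that ends at a BS with a free RF chain. By optimality of $s$, neither has positive gain.

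Let $\lambda_b$ be the largest gain of a walk ending at $b$, where the empty walk is allowed. It is attained by a simple path. Hence $0\le\lambda_b\le B-1$, and $\lambda_b=0$ whenever $b$ has a free chain. Extending a walk by one edge gives (2) without the term $\varepsilon$.

Rounding down to $\Lambda$ gives (2) and preserves the zero prices. Therefore
$$\sum_m\lambda_{b(s^\star(m))}\le\sum_bN_{\mathrm{RF},b}\lambda_b=\sum_m\lambda_{b(s(m))},$$
which is (3). ∎

**Proof of Lemma 5.** Let $Y_i=\sup_{j\ge0}j(\psi_i-\hat\psi_{i,j}-\Delta/4)\ge0$. By Hoeffding's lemma, $\exp\{2\Delta j(\psi_i-\hat\psi_{i,j}-\Delta/4)\}$ is a supermartingale. Thus $\mathbb P(Y_i\ge y)\le e^{-2\Delta y}$ and $\mathbb E[e^{\Delta Y_i}]\le2$.

Consider a certificate of size $J'\ge J$ in which arm $i$ occurs $J_i$ times. At any count $j\ge J_i$,
$$J_ir_i(\psi_i-\hat\psi_{i,j})\le J_i\Delta/4+Y_i.$$
Since $\sum_iJ_i=MJ'$, the average of $\hat g$ over the certificate is at least $\tau_r+\Delta/4-\sum_iY_i/(MJ')$. A phase can therefore begin only if $\sum_iY_i>MJ\Delta/4$. The $Y_i$ are independent, so Chernoff's bound gives the claim. ∎

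**Proof of Lemma 6.** Consider the phases $q_0,\dots,q_0+j-1$. Given the past, each phase that begins fails to produce its own certificate with probability at most $1/64$. The probability that at least $j/2$ of them begin and fail is at most $2^j64^{-j/2}=4^{-j}$.

If this does not happen and phase $q_0+j$ begins, concatenation gives a certificate of size at least $10jL/\Delta^2$. By Lemma 5, this event has probability at most $2^{ML}e^{-5jML/2}\le4^{-j}$. Consequently,
$$\mathbb E[N_{\mathrm{CTS}}]\le2^{q_0+1}+\sum_{j\ge1}2^{q_0+j}\cdot2\cdot4^{-j}\le8T_0.\qquad∎$$

**Proof of Lemma 8.** Note that $z\ge400$. Summing Lemma 1 over counts and arms shows that (E1) fails with probability at most $16nz^{20}e^{-z/2}\le n/z$. By Lemma 2, (E2) fails with probability at most $n/z$.

An arm in (E3) has $1-\psi_i\le z^{-4}$. With probability at least $1-1/z$, its first $z^3$ outcomes are all successes. In that case $f_{i,j}(\psi_i)=(j+1)\psi_i^j\ge1/2$ for all $j<z^3$. So (E3) fails with probability at most $n/z$.

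Each set $U$ in (E4) is deterministic. By Lemma 2, the arms $s^\star(m)$ are lucky independently, each with probability at least $1/2$. The inequality can fail only if $|U|>8\Gamma$ and fewer than $|U|/4$ of these arms are lucky. By Hoeffding's inequality, this has probability at most $e^{-|U|/8}\le e^{-\Gamma}$.

In total, $\mathbb P(\mathcal G^c)\le3n/z+\delta/10\le\delta/5$. ∎

## Appendix B. Satisficing Regret Analysis Below the Threshold

**The network.** Place the BSs on a ring, with $d$ UEs in the cell of each. All rates equal one. A UE in cell $b$ has $400d$ *home* beams at BS $b$, each with $\psi_i=1-2\Delta$. It also has one *forward* beam at BS $b+1$, with $\psi_i=1$. Thus $g^\star=1$, and we set $\tau_r=1-\Delta$. The hypothesis of Theorem 2 reads $d\Delta\le1/10$.

Every assignment fills every BS, so all cells use the same number of forward beams. An assignment without forward beams misses the target by exactly $\Delta$.

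**Proof of Theorem 2.** We bound the probability that a forward beam is played within $T$ slots. Until this happens, an assignment with forward beams contains at least $B$ unplayed arms. It therefore has $\hat g\le1-1/d<\tau_r$, and no gate selects it. So it suffices to show, for each $h$, that the $h$th CTS slot is the first to use a forward beam with probability at most $(4/5)^B$.

For the reset variant, this slot belongs to a phase determined by $h$. We give each phase its own outcome sequences and define $\xi_i$ from those of this phase. For the other two algorithms, we use the overall sequences.

Generate $\theta_i$ as the $(1-\omega_i)$-quantile of its posterior, where the $\omega_i$ are fresh independent uniform variables. The unplayed forward beam of UE $m$ then has sample $1-V_m$, with $V_m$ uniform. By Lemma 2, a home beam with $\xi_i\ge1/2$ has $\theta_i\ge1-2\Delta-2\omega_i$, whatever its count.

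Let $Y_m$ be the minimum of $1$ and the values $2\omega_i$ over such home beams of UE $m$. The best home sample of this UE is at least $1-2\Delta-Y_m$. All the variables $Y_m$ and $V_m$ are independent, and for $0\le y\le1$,
$$\mathbb P(Y_m>y)\le(1-y/4)^{400d}\le e^{-100dy}.$$

Let $Z_b=d\max_{m\text{ in cell }b}(Y_m-V_m)$. If the maximizing assignment uses forward beams, then returning one forward UE from each cell to its best home beam is feasible and cannot increase the sampled value. This forces
$$\sum_b(2d\Delta+Z_b)\ge0. \tag{6}$$

A union bound gives $\mathbb P(Z_b>x)\le\mathbb E[dY_m-x]_+$. This is at most $e^{-100x}/100$ for $x\ge0$, and at most $0.01+|x|$ for $x<0$. Hence
$$\mathbb E[e^{Z_b}]=\int_{\mathbb R}e^x\,\mathbb P(Z_b>x)\,dx\le\int_0^\infty e^{-y}\bigl(0.01+\min\{1,y\}\bigr)dy+\frac1{9900}<0.65.$$
The $Z_b$ are independent, so (6) has probability at most $(0.65\,e^{1/5})^B\le(4/5)^B$. ∎

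In this network $\Delta_{\mathrm{bad}}\ge\Delta/d$. By (1), the gate slots cost at most $2Ld/\Delta$ in expectation, and the rest of the regret is part of $R_{\mathrm{CTS}}$.

## Appendix C. Regret Analysis for Many UEs

We use the following result of Agrawal and Goyal [15, Lemma 4 of the arXiv version]. Let $0<\eta<\psi_i$, and let $p_{i,j}$ be the posterior probability of $\theta\ge\psi_i-\eta$ after $j$ outcomes. Then $\mathbb E[1/p_{i,j}]\le1+3/\eta$ for $j<8/\eta$. For $j\ge8/\eta$,
$$\mathbb E[1/p_{i,j}]\le1+O\Bigl(e^{-\eta^2j/2}+\frac1{(j+1)\eta^2}+\frac1{e^{\eta^2j/4}-1}\Bigr).$$
If $\eta\ge\psi_i$, then $p_{i,j}=1$. In all cases, therefore,
$$\mathbb E[1/p_{i,j}]=O\Bigl(1+\frac1{(j+1)\eta^2}\Bigr). \tag{7}$$

### A. Proof of Theorem 3(a)

Set $\kappa=\log(3BLT)$, $\varepsilon=T^{-1/2}$ and $x=\kappa\sqrt{B/M}$. Then $\log|\Lambda|\le B\kappa$. If $x>1/2$, the claim follows from $R^{\mathrm{std}}(T)\le T$, so assume that $x\le1/2$.

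Let $\lambda(t)$ be the price vector of Lemma 3 for the sample in slot $t$. At these prices, define
$$\sigma_m(t)=v_{s^\star(m)}-\bigl(w_{S_t(m)}-\lambda_{b(S_t(m))}\bigr).$$
By (2), $\sigma_m(t)\le\mu_{s^\star(m)}-w_{s^\star(m)}+\varepsilon\le2$. By (3),
$$M\bigl(g^\star-g(S_t)\bigr)\le\sum_m\sigma_m(t)+\sum_m\bigl(w_{S_t(m)}-\mu_{S_t(m)}\bigr). \tag{8}$$

*Overestimation.* Let $G_{m,t}$ be the event that, in slot $t$, every arm of UE $m$ with count $j\ge1$ has $|\theta_i-\psi_i|\le2\sqrt{\kappa/j}$. Lemma 1 and a union bound give $\mathbb P(G_{m,t}^c)\le4/T$. Summing the radii and using the Cauchy–Schwarz inequality, we obtain
$$\mathbb E\sum_t\bigl(w_{S_t(m)}-\mu_{S_t(m)}\bigr)\le\min\{L,T\}+4\sqrt{\kappa LT}+4. \tag{9}$$

*Underestimation.* Fix $\eta$ in $\mathcal H'=\{2\varepsilon2^j:j\ge0\}\cap(0,1]$, and fix a slot $t$. Define the events
$$O_m=\{\theta_{s^\star(m)}\ge\psi_{s^\star(m)}-\eta\},$$
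$$E_m(\lambda)=\bigl\{w_i-\lambda_{b(i)}<v_{s^\star(m)}(\lambda)-\eta-\varepsilon\ \text{ for all }i\in\mathcal A_m\setminus\{s^\star(m)\}\bigr\}.$$
Let $p_m$ be the probability of $O_m$ given the past. Let $I_t$ be the set of UEs for which $p_m\ge x\eta$ and the count of $s^\star(m)$ is below $4\kappa/\eta^2$.

If $\sigma_m(t)>2\eta$, then (2) implies both $E_m(\lambda(t))$ and $w_{s^\star(m)}<\mu_{s^\star(m)}-\eta$. Together with Lemma 2, this gives
$$\mathbf 1\{\sigma_m(t)>2\eta\}\le\mathbf 1\{G^c_{m,t}\}+\mathbf 1\{\xi_{s^\star(m)}<x\}+\mathbf 1\{m\in I_t,\ E_m(\lambda(t))\}. \tag{10}$$
Also by (2), the events $E_m(\lambda(t))$ and $O_m$ together imply $S_t(m)=s^\star(m)$.

The prices depend on the sample, so we control all price vectors at once. Condition on the past and on the samples of the arms outside $s^\star$. This fixes $I_t$ and every $E_m(\lambda)$, while the events $O_m$ remain independent. Let
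$$Z(\lambda)=\sum_{m\in I_t}\mathbf 1\{E_m(\lambda)\}\Bigl(1-\frac{2\cdot\mathbf 1\{O_m\}}{p_m}\Bigr),\qquad a=\frac{x\eta}2.$$
For $m\in I_t$ we have $2a/p_m\le1$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
$$e^a\bigl(1-p_m+p_me^{-2a/p_m}\bigr)\le e^a(1-a)\le1.$$
Hence $\mathbb E[e^{aZ(\lambda)}]\le1$ for every $\lambda$, and
$$\mathbb E\max_{\lambda\in\Lambda}Z(\lambda)\le\frac{\log|\Lambda|}a\le\frac{2\sqrt{BM}}\eta.$$
Evaluating $Z$ at $\lambda(t)$ yields
$$\mathbb E\sum_{m\in I_t}\mathbf 1\{E_m(\lambda(t))\}\le\frac{2\sqrt{BM}}\eta+2\,\mathbb E\sum_{m\in I_t}\frac{\mathbf 1\{S_t(m)=s^\star(m)\}}{p_m}.$$

Now sum over $t$. The arm $s^\star(m)$ is played at most once at each count $j<4\kappa/\eta^2$. By (7), the last term therefore sums to $O(M\kappa/\eta^2)$. With (10), we get
$$\mathbb E\sum_{t,m}\mathbf 1\{\sigma_m(t)>2\eta\}\le4M+xMT+\frac{2T\sqrt{BM}}\eta+O\Bigl(\frac{M\kappa}{\eta^2}\Bigr).$$

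We have $\sigma_m(t)\le4\varepsilon+\sum_{\eta\in\mathcal H'}4\eta\,\mathbf 1\{\sigma_m(t)>2\eta\}$. Moreover $|\mathcal H'|=O(\kappa)$, and the sums of $\eta$ and $1/\eta$ over $\mathcal H'$ are at most $2$ and $\sqrt T$. It follows that
$$\mathbb E\sum_{t,m}\sigma_m(t)=O\bigl(\kappa M\sqrt T+\kappa T\sqrt{BM}\bigr).$$
Combine this with (8) and (9), and divide by $M$. ∎

### B. Proof of Theorem 3(b)

Let $\rho(T)$ denote the bound just proved, and let
$$T_0=\bigl\lceil C'L\Delta^{-2}\log^2(3BL/\Delta)\bigr\rceil.$$
Choose $C'\ge20$ large, and then choose the constant in the hypothesis large. This makes $\rho(T_0)\le\Delta T_0/128$.

By Markov's inequality, a fresh CTS run has $R^{\mathrm{std}}(T_0)\le\Delta T_0/2$ with probability at least $63/64$. Its first $T_0$ assignments then form a certificate, so Lemma 6 applies.

Given that phase $q$ begins, its expected satisficing regret is at most $\rho(2^q)$. We have $\rho(2T)\ge\sqrt2\,\rho(T)$ for all $T$, and $\rho(2T)\le3\rho(T)$ for $T\ge2$. Therefore
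$$R_{\mathrm{CTS}}\le\sum_{q\le q_0}\rho(2^q)+2\sum_{j\ge1}(3/4)^j\rho(2^{q_0})=O\bigl(\rho(T_0)\bigr)=O(\Delta T_0).\qquad∎$$

## References

[1] E. Özyıldırım, B. Yaycı, U. E. Akturk, and C. Tekin, "Multi-user mmWave beam and rate adaptation via combinatorial satisficing bandits," arXiv:2604.14908, 2026.

[2] S. Wang and W. Chen, "Thompson sampling for combinatorial semi-bandits," in *Proc. ICML*, 2018.

[3] P. Perrault, E. Boursier, V. Perchet, and M. Valko, "Statistical efficiency of Thompson sampling for combinatorial semi-bandits," in *Proc. NeurIPS*, 2020.

[4] R. Zhang and R. Combes, "On the suboptimality of Thompson sampling in high dimensions," in *Proc. NeurIPS*, 2021.

[5] R. Zhang and R. Combes, "Thompson sampling for combinatorial bandits: Polynomial regret and mismatched sampling paradox," in *Proc. NeurIPS*, 2024.

[6] Z. Huang, B. Hu, and J. Pan, "Worst-case regret bounds for combinatorial Thompson sampling in sleeping semi-bandits," arXiv:2605.09277, 2026.

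[7] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," in *Proc. AISTATS*, 2015.

[8] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, vol. 17, 2016.

[9] Q. Feng, T. Ma, and R. Zhu, "Satisficing regret minimization in bandits," in *Proc. ICLR*, 2025; extended version arXiv:2406.06802.

[10] L. S. Shapley and M. Shubik, "The assignment game I: The core," *Int. J. Game Theory*, vol. 1, 1971.

[11] N. R. Devanur and T. P. Hayes, "The adwords problem: Online keyword matching with budgeted bidders under random permutations," in *Proc. ACM EC*, 2009.

[12] J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra, "Do prices coordinate markets?" in *Proc. STOC*, 2016.

[13] I. Waudby-Smith and A. Ramdas, "Confidence sequences for sampling without replacement," in *Proc. NeurIPS*, 2020.

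[14] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *J. ACM*, vol. 44, no. 4, 1997.

[15] S. Agrawal and N. Goyal, "Further optimal regret bounds for Thompson sampling," in *Proc. AISTATS*, 2013; arXiv:1209.3353.
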